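\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cr}[Tm]{Corollary}
\newtheorem{re}[Tm]{Remark}
\newtheorem{Lm}{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\PH}{{\bf \Phi}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The exact sparsity threshold for $\ell^1$-recovery from $(2k,\alpha)$-expanders with $\alpha<1/6$ and $k\ge 50$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun observed that the adjacency matrix $\PH$ of a $(2k,\alpha)$-expander with $\alpha<1/6$ has the sparse approximation property
$$\|\x_s\|_1\le D\|\PH\x\|_1+\beta\,\sigma_s(\x)\quad{\rm for\ all}\ \x,$$
with $\beta<1$ and order $s=k$. We determine exactly how far this order can be raised. For $\alpha<1/6$ and $k\ge 50$, the property holds with $\beta<1$ for every $s<k/(2\alpha)$, whereas for $s\ge k/(2\alpha)$ there is a $(2k,\alpha)$-expander on which no decoder recovers all $s$-sparse signals. In this range, therefore, $\ell^1$-minimization and exhaustive search have the same worst-case threshold. We also show that the theorem becomes false if the nonzero entries of the matrix may change sign, so it cannot be derived from any analysis of linear programming decoding of expander codes. Finally, for $(2s,\alpha)$-expanders we relax the condition $\alpha<1/6$ to $\alpha<(5-\sqrt5)/10=0.276\ldots$, and we show that the worst sparse approximation constant is asymptotic to $3\alpha/2$ as $\alpha\to0$ and $s\to\infty$.
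\end{abstract}

\section{Introduction}

Consider a bipartite graph with left vertices $1,\ldots,n$, right vertices $1,\ldots,m$ and left degree $d$, and let $\PH$ be its $m\times n$ adjacency matrix. Write $\Gamma(W)$ for the set of neighbors of a set $W$ of vertices. The graph is a {\em $(2k,\alpha)$-expander} if
$$|\Gamma(W)|\ge(1-\alpha)d|W|\quad{\rm for\ all}\ W\subset\{1,\ldots,n\}\ {\rm with}\ |W|\le 2k.$$
We ask for which sparsity levels this condition guarantees that a signal $\x\in{\mathbb R}^n$ is recovered from data ${\bf z}$ with $\|\PH\x-{\bf z}\|_1\le\epsilon$ by the program
\begin{equation}\label{bp}
\min\|{\bf u}\|_1\quad{\rm subject\ to}\ \|\PH{\bf u}-{\bf z}\|_1\le\epsilon.
\end{equation}

Let $\x_S$ be the restriction of $\x$ to an index set $S$, let $\x_s$ be its restriction to $s$ entries of largest modulus, and put $\sigma_s(\x)=\|\x-\x_s\|_1$. Following Sun \cite{sun}, we say that $\PH$ has the {\em sparse approximation property of order $s$} in $\ell^1$ if
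\begin{equation}\label{sap}
\|\x_s\|_1\le D\|\PH\x\|_1+\beta\,\sigma_s(\x)\quad{\rm for\ all}\ \x\in{\mathbb R}^n.
\end{equation}
The least admissible $\beta$ is the {\em sparse approximation constant} $\beta_s(\PH)$. If $\beta<1$ and $2s\le m\le n$, then by \cite[Theorem 1.1]{sun} every solution $\x^*$ of \eqref{bp} satisfies
\begin{equation}\label{err}
\|\x^*-\x\|_1\le\frac{4D}{1-\beta}\,\epsilon+\frac{2(1+\beta)}{1-\beta}\,\sigma_s(\x).
\end{equation}

Expanders serve in \cite{sun} as the example separating the sparse approximation property from the restricted isometry property. Building on Berinde, Gilbert, Indyk, Karloff and Strauss \cite{bgiks}, Sun notes that a $(2k,\alpha)$-expander with $\alpha<1/4$ satisfies \eqref{sap} with
\begin{equation}\label{old}
s=k,\qquad D=\frac1{d(1-4\alpha)},\qquad\beta=\frac{2\alpha}{1-4\alpha}.
\end{equation}
This gives stable recovery of order $k$ when $\alpha<1/6$; see \cite[Corollary 1.3]{sun} and \cite[Chapter 13]{fr}. We prove that for the same range of $\alpha$, and for $k\ge50$, the condition $s<k/(2\alpha)$ is both {\bf sufficient} and {\bf necessary} for recovery of order $s$ from all $(2k,\alpha)$-expanders.

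\begin{Tm}\label{main}
Let the integers $k,s$ satisfy $k\ge50$ and $s\ge3k$, let $0<\alpha<k/(2s)$, and put $\tau=2\alpha s/k\in(0,1)$. Then the adjacency matrix $\PH$ of any $(2k,\alpha)$-expander with left degree $d$ satisfies
\begin{equation}\label{main.eq}
\|\x_s\|_1\le\frac5d\|\PH\x\|_1+\frac{7+2\tau}9\,\sigma_s(\x)\quad{\rm for\ all}\ \x\in{\mathbb R}^n.
\end{equation}
\end{Tm}

No assumption is made on $d$ or on the right degrees. With these constants, \eqref{err} gives
$$\|\x^*-\x\|_1\le\frac{90\,\epsilon/d+18\,\sigma_s(\x)}{1-\tau}.$$

\begin{Tm}\label{sharp}
For any positive integers $k\le s$ there are $(2k,k/(2s))$-expanders, with $m/n$ arbitrarily small, whose adjacency matrices map two distinct $s$-sparse vectors to the same vector.
\end{Tm}

\begin{Cr}\label{cor}
Let $k\ge50$ and $s\ge1$ be integers, $0<\alpha<1/6$ and $0<q\le1$. Then the following are equivalent.
\begin{itemize}
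\item[(i)] $s<k/(2\alpha)$.
\item[(ii)] $\beta_s(\PH)<1$ for every $(2k,\alpha)$-expander.
\item[(iii)] For every $(2k,\alpha)$-expander, each $s$-sparse vector $\x$ is the unique minimizer of $\|{\bf u}\|_q$ subject to $\PH{\bf u}=\PH\x$.
\item[(iv)] For every $(2k,\alpha)$-expander, $\PH$ is injective on $s$-sparse vectors.
\end{itemize}
\end{Cr}

The best earlier guarantees that we know come from coding theory. Feldman, Malkin, Servedio, Stein and Wainwright \cite{feldman} and Viderman \cite{viderman} showed that, for $\alpha<1/3$, linear programming (LP) decoding of the binary code with parity-check matrix $\PH$ corrects about $2k(1-3\alpha)/(1-2\alpha)$ errors. Dimakis, Smarandache and Vontobel \cite{dsv} transferred such guarantees to \eqref{bp}. In particular, they obtained recovery of order about $k$ for $\alpha<1/4$.

The closest work is that of Chen, Cheng, Li and Ouyang \cite{cclo}. They proved that a $(2k,\alpha)$-expander is roughly a $(2ck,c\alpha)$-expander for $c\ge1$. They deduced that the code has distance at least $k/\alpha-O(1/\alpha)$, and showed that this is asymptotically sharp. So the approximate location of the threshold in (iv) is due to them, and Theorem \ref{sharp} is a simple bipartite variant of their example. Their efficient decoders, which are for binary codes, are guaranteed to correct at most $(\sqrt2-1)k/\alpha$ errors. Combining their tradeoff with \cite{feldman,viderman,dsv} gives $\ell^1$-recovery up to order about $(2-\sqrt3)k/\alpha\approx0.27k/\alpha$. Our main contribution is Theorem \ref{main}, by which $\ell^1$-minimization reaches $k/(2\alpha)$ stably and without even a lower-order loss. It is a counterpart for expanders of the sharp restricted isometry conditions in \cite{caizhang,zhangli}.

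Our proof borrows three ideas: ordering the neighbors of each right vertex by modulus \cite{bgiks}, passing to random subsets \cite{cclo}, and separating the positive and negative entries of a null vector of a nonnegative matrix \cite{kdxh,xia}. They are combined in a dual vector that treats the two signs differently. The difficult case occurs when almost all of the large entries have one sign. There we also count collisions among the entries of the other sign (Lemma \ref{L3}).

Section \ref{sign.sec} shows that the signs must be used, so that the route through LP decoding cannot give Theorem \ref{main}. Section \ref{const.sec} returns to the case $s=k$ and finds the correct first-order size of $\beta$ in \eqref{old}. All proofs are deferred to the appendix.

\section{Signed expanders and sparse approximation property}\label{sign.sec}

A {\em signing} of $\PH$ is a matrix obtained by replacing some of its ones by $-1$. The estimate \eqref{old} and the recovery guarantees quoted above hold for all signings, with the same proofs. Theorem \ref{main} does not.

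\begin{Tm}\label{signed}
Let the positive integers $k,s$ satisfy $s\ge2k$. Then there are a number $\alpha<k/(2s)$, depending only on the ratio $k/s$, and $(2k,\alpha)$-expanders with $m/n$ arbitrarily small, such that some signing of the adjacency matrix has a null vector $\x\ne{\bf 0}$ with $\|\x_s\|_1=\sigma_s(\x)$.
\end{Tm}

\begin{re}{\rm
The {\em fundamental cone} of $\PH$ consists of the nonnegative vectors such that, among the neighbors of any right vertex, no entry exceeds the sum of the others. LP decoding corrects all patterns of $s$ errors exactly when $\|\x_s\|_1<\sigma_s(\x)$ for all nonzero $\x$ in this cone; see \cite[Lemma 8]{dsv} and the remark following it. The moduli of the entries of a null vector of any signing form a vector in the cone. Hence, for $k\ge50$ and $s\ge3k$, the graphs in Theorem \ref{signed} allow $\ell^1$-recovery of all $s$-sparse signals, although LP decoding fails on a pattern of $s$ errors.
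}\end{re}

Even without signs, some restriction on $\alpha$ is needed in Corollary \ref{cor}. For $\alpha<1/2$ every $(2k,\alpha)$-expander is injective on $k$-sparse vectors, because every nonempty set of at most $2k$ left vertices has a neighbor adjacent to only one of its members. On the other hand, we have the following example.

\begin{Tm}\label{third}
For every $k\ge1$ and $\alpha>1/3$ there is a $(2k,\alpha)$-expander with $\beta_2(\PH)\ge1$.
\end{Tm}

\section{Expansion constant and sparse approximation constant}\label{const.sec}

We now take $s=k$, as in \cite{sun}, and bound the worst sparse approximation constant from both sides.

\begin{Tm}\label{upper}
Let $s\ge1$ and $0<\alpha<1/2$. Then the adjacency matrix of any $(2s,\alpha)$-expander with left degree $d$ satisfies \eqref{sap} with
$$D=\frac1{d(1-2\alpha)}\quad{\rm and}\quad\beta=\frac{\alpha(3-4\alpha)}{(2-3\alpha)(1-2\alpha)}.$$
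In particular, $\beta<1$ when $\alpha<(5-\sqrt5)/10$.
\end{Tm}

\begin{Tm}\label{lower}
Let $s\ge2$ and $0<\alpha<1/4$. Then there are $(2s,\alpha)$-expanders, with $m/n$ arbitrarily small, such that
$$\beta_s(\PH)\ge\frac{3s+1}{2s+2}\,\alpha-4\alpha^2.$$
\end{Tm}

\begin{re}{\rm
Thus the leading term $2\alpha$ of $\beta$ in \eqref{old} can be replaced by $3\alpha/2$, and no smaller multiple of $\alpha$ works for all $s$. At $\alpha=1/6$, where \eqref{old} gives $\beta=1$, Theorem \ref{upper} gives $\beta=7/18$. The bound $(5-\sqrt5)/10$ also exceeds the value $1/4$ from \cite{dsv}.
}\end{re}

\section{Conclusions and final remarks}

For $\alpha<1/6$ and $k\ge50$, the order $k$ in \cite[Corollary 1.3]{sun} can be raised to $\lceil k/(2\alpha)\rceil-1\ge3k$, and no decoder can do better on all $(2k,\alpha)$-expanders.

The numbers $1/6$ and $50$ come from our estimates, and we do not claim that they are the limits of validity of Corollary \ref{cor}. By Theorem \ref{third}, the first cannot be raised above $1/3$. We have also not determined the exact threshold in $\alpha$ for $s=k\ge2$. It lies between $(5-\sqrt5)/10$ and $1/3$.

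Our examples have large degrees. In Theorem \ref{sharp} this can be avoided at a small cost: any degree $d\ge3$ is possible if $k/(2s)$ is replaced by $k/(2s)+d^{-1/2}$ and the requirement on $m/n$ is dropped. The resulting graph has $sd$ right vertices and can be adjoined to any expander with the same parameters. This is explained after the proof of that theorem.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Three lemmas}

We call left vertices {\em columns} and right vertices {\em rows}. For a set $W$ of columns, define
$$\col(W)=|W|-\frac{|\Gamma(W)|}d=\frac1d\sum_{c=1}^m\big(|W\cap\Gamma(c)|-1\big)_+.$$
The graph is a $(2k,\alpha)$-expander if and only if $\col(W)\le\alpha|W|$ whenever $|W|\le2k$. We assume this throughout the subsection.

In proving \eqref{sap} we may delete zero rows. We may assume that $n\ge s$, by adding columns that each have $d$ new neighbors. By continuity, we may also assume that the entries of $\x$ are nonzero and have distinct moduli. Fix such a vector, and put
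$$P=\{v:x_v>0\},\quad Q=\{v:x_v<0\},\quad A_h=\{v:x_v>h\},\quad B_h=\{v:x_v<-h\}\quad(h>0).$$

The {\em leader} $\ell_c$ of a row $c$ is its neighbor $v$ with the largest $|x_v|$. A {\em link} is a triple $(u,v,c)$ in which $u\in P$ and $v\in Q$ are neighbors of $c$ and one of them is $\ell_c$. For $A\subset P$ and $B\subset Q$, let $M(A,B)$ be $1/d$ times the number of links with $u\in A$ and $v\in B$. Then $M$ is additive in each argument. The links of any one row form a star, so
\begin{equation}\label{star}
M(A,B)\le\col(A\cup B).
\end{equation}

\begin{Lm}\label{L1}
Let $g:\{1,\ldots,n\}\to[0,1]$ satisfy $g(u)\ge g(v)$ whenever $x_u$ and $x_v$ have the same sign and $|x_u|>|x_v|$. Put $y_c=g(\ell_c)\sgn x_{\ell_c}$, $g(W)=\sum_{v\in W}g(v)$, and
$$L(A,B)=\sum_{u\in A}\sum_{v\in B}\big(g(u)+g(v)\big)M(\{u\},\{v\}).$$
Then
$$\int_0^\infty\big(g(A_h\cup B_h)-L(A_h,B_h)\big)\,dh\le\frac1d\langle\y,\PH\x\rangle.$$
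\end{Lm}

\begin{IEEEproof}
We have
$$\langle\y,\PH\x\rangle=\int_0^\infty\sum_{v\in A_h\cup B_h}\ \sum_{c\in\Gamma(v)}y_c\sgn x_v\,dh.$$
If $x_{\ell_c}$ has the sign of $x_v$, the summand equals $g(\ell_c)\ge g(v)$. Otherwise it equals $g(v)-(g(v)+g(\ell_c))$. Since $\ell_c\in A_h\cup B_h$, the pairs $(v,c)$ of the second kind correspond bijectively to the links between $A_h$ and $B_h$.
\end{IEEEproof}

\begin{Lm}\label{L2}
For $A\subset P$ and $B\subset Q$,
\begin{equation}\label{box}
M(A,B)\le\alpha\big(|A|\max(1,|B|/k)+|B|\max(1,|A|/k)\big).
\end{equation}
If $|B|\le k$, then also
\begin{equation}\label{sum}
M(A,B)\le\alpha\max\Big(|A|+|B|,\ \frac{2k|A|}{2k-|B|}\Big),
\end{equation}
and the same holds with the roles of $A$ and $B$ exchanged.
\end{Lm}

\begin{IEEEproof}
We may assume that $A$ and $B$ are nonempty. Apply \eqref{star} to independent uniformly random subsets of $A$ and $B$ of sizes $i$ and $j$, where $i+j\le2k$. Taking expectations gives
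$$\frac{ij}{|A||B|}M(A,B)\le\alpha(i+j).$$
For \eqref{box}, take $i=\min(|A|,k)$ and $j=\min(|B|,k)$. For \eqref{sum}, take $j=|B|$ and $i=\min(|A|,2k-|B|)$.
\end{IEEEproof}

In the setting of Theorem \ref{main}, \eqref{box} gives
\begin{equation}\label{large}
M(A,B)\le\tau|A||B|/s\quad{\rm if}\ |A|,|B|\ge k.
\end{equation}
The next lemma improves the growth in $|B|$ beyond $|B|=s$ when $\tau$ is close to one. The reason is that many links must then share a row, and the members of $B$ in these links collide with each other.

\begin{Lm}\label{L3}
Let $k,s,\alpha,\tau$ be as in Theorem \ref{main}, and put $\lambda=(2+\tau)/3$. Let $A\subset P$ have $(1-\theta)s$ elements, where $0\le\theta\le1/3$, and put $\rho=(7+4\theta)/9$. Then every $B\subset Q$ with $|B|\ge k$ satisfies
$$M(A,B)\le\lambda(1-\theta)\big(s+\rho(|B|-s)\big).$$
\end{Lm}

\begin{IEEEproof}
Put
$$t=|A|,\quad b=|B|,\quad z=\frac sb,\quad w=1-z,\quad\xi=\frac{sM(A,B)}{tb},\quad\xi_0=z+\rho w=1-(1-\rho)w.$$
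We must show that $\xi\le\lambda\xi_0$. By \eqref{large}, $\xi\le\tau<\lambda$. This suffices if $z\ge1$, since then $\xi_0\ge1$. Assume that $z<1$, so that $0<\xi_0<1$. We shall find a function $f$ such that
\begin{equation}\label{fgoal}
0<f'\le3\ \ {\rm on}\ [0,1],\qquad f(\xi)\le\tau,\qquad f(\xi_0)\ge1.
\end{equation}
These properties give $\xi\le\xi_0-(1-\tau)/3\le\lambda\xi_0$, as required.

For each of the $td$ pairs $(u,c)$ with $u\in A$ and $c\in\Gamma(u)$, let $j(u,c)$ be the number of links $(u,v,c)$ with $v\in B$. The average of these numbers is $M(A,B)/t=\xi/z$. Fix an integer $i\in[k,2k]$. Choose independent uniformly random subsets $A'\subset A$ and $B'\subset B$ of sizes $2k-i$ and $i$, and let $J(u,c)$ be the number of links $(u,v,c)$ with $v\in B'$. Then
\begin{equation}\label{self}
d\col(A'\cup B')\ge\sum_{(u,c):\,u\in A'}J(u,c)+\sum_{(u,c):\,u\in A\setminus A'}\big(J(u,c)-1\big)_+.
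\end{equation}
We check this row by row. If $\ell_c\in P$, only $u=\ell_c$ can contribute. The row then has at least $J(u,c)$ neighbors in $B'$, and one more in $A'$ if $u\in A'$. If $\ell_c\in Q$, the row contributes $|A'\cap\Gamma(c)|$ when $\ell_c\in B'$, and nothing otherwise.

When $j(u,c)=j$, the variable $J=J(u,c)$ is hypergeometric, and
$$\chi(j):={\mathbb E}(J-1)_+=\frac{ij}b-1+\binom{b-j}{i}\Big/\binom bi.$$
This is a convex function of $j\in\{0,\ldots,b\}$, with $\chi(0)=\chi(1)=0$ and $\chi(2)=\frac{i(i-1)}{b(b-1)}\ge i(i-1)/b^2$. Extend it to $[0,b]$ by linear interpolation. Take expectations in \eqref{self}, and use Jensen's inequality together with $\col(A'\cup B')\le2\alpha k=\tau k^2/s$. This gives
\begin{equation}\label{jensen}
\tau\ge\frac{i(2k-i)}{k^2}\,\xi+\frac{s(t-2k+i)}{k^2}\,\chi(\xi/z).
\end{equation}

{\em Case 1: $z\ge4/9$.} Define
$$f(\zeta)=\zeta+\frac{2-3\theta}7(\zeta-z).$$
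If $\xi<z$, then $f(\xi)\le\xi\le\tau$. If $\xi\ge z$, take $i=k$. Convexity gives $\chi(\xi/z)\ge(\xi/z-1)\chi(2)$, so \eqref{jensen} yields
$$\tau\ge\xi+\frac{t-k}s\Big(1-\frac1k\Big)z(\xi-z)\ge f(\xi).$$
Here we used $(t-k)/s\ge2/3-\theta$ and $(1-1/k)z\ge\frac{49}{50}\cdot\frac49>\frac37$. Moreover $1\le f'\le2$, and
$$f(\xi_0)-1=w\Big(\frac{\rho(2-3\theta)}7-(1-\rho)\Big)=\frac{w\theta(15-12\theta)}{63}\ge0.$$
This proves \eqref{fgoal}.

{\em Case 2: $z<4/9$.} Define
$$f(\zeta)=\frac78\,\zeta\Big(1+\Big(\frac79-\theta\Big)\Big(1-\frac{3w}{20}\Big)(\zeta-z)\Big).$$
Then $0<f'\le3$ on $[0,1]$, and again $f(\xi)\le\xi\le\tau$ if $\xi<z$. If $\xi\ge z$, take $i=\lceil4k/3\rceil$. Since $k\ge50$, we have $4/3\le i/k\le27/20$. Together with $s\ge3k$, this gives
\begin{equation}\label{numbers}
\frac{i(2k-i)}{k^2}\ge\frac78,\qquad\frac{i(i-1)}{2k^2}\ge\frac23\Big(\frac43-\frac1{50}\Big)\ge\frac78,\qquad\frac{t-2k+i}s\ge\frac79-\theta,\qquad\frac i{3s}\le\frac3{20}.
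\end{equation}
From $(J-1)_+\ge\binom J2-\binom J3$ we obtain, for integers $j$,
$$\chi(j)\ge\binom j2\chi(2)\Big(1-\frac{(j-2)(i-2)}{3(b-2)}\Big).$$
For $j=\lfloor\xi/z\rfloor$ and $j=\lceil\xi/z\rceil$ we have $j-2\le1/z-1=wb/s$. Also $0\le(i-2)/(b-2)\le i/b$. So for these $j$ the last factor is at least $1-3w/20$. Interpolating, and using the convexity of $j(j-1)/2$, we get
$$\chi(\xi/z)\ge\Big(1-\frac{3w}{20}\Big)\frac{i(i-1)}{2s^2}\,\xi(\xi-z).$$
With \eqref{jensen} and \eqref{numbers}, this proves $f(\xi)\le\tau$.

Finally, $f(\xi_0)=\frac78H(\theta,w)$, where
$$H(\theta,w)=\Big(1-\frac{2-4\theta}9\,w\Big)\Big(1+\Big(\frac79-\theta\Big)\frac{7+4\theta}9\,w\Big(1-\frac{3w}{20}\Big)\Big).$$
On the rectangle $[0,1/3]\times[5/9,1]$ both factors are positive and concave in each variable separately. Hence $\log H$ is separately concave, and its minimum is attained at a corner. The corner values satisfy
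$$H(0,\tfrac59)>1.146,\qquad H(0,1)>1.177,\qquad H(\tfrac13,\tfrac59)>1.159,\qquad H(\tfrac13,1)>1.249.$$
All four exceed $8/7=1.1428\ldots$, so $f(\xi_0)\ge1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}

Let $S$ be the support of $\x_s$, and put $S_+=S\cap P$ and $S_-=S\cap Q$. Replacing $\x$ by $-\x$ if necessary, we may assume that $\theta:=|S_-|/s\le1/2$. Put $\kappa=k/s\le1/3$, so that $\alpha=\tau\kappa/2$, and let $\lambda=(2+\tau)/3$.

We shall choose a function $g$ as in Lemma \ref{L1} with $g\ge1/3$ on $S$, and numbers $c_1,c_2\ge0$ with $3/5\le c_1+c_2\le1$, such that every pair $(A,B)=(A_h,B_h)$ satisfies
\begin{equation}\label{level}
L(A,B)\le\lambda\big(g(A\cup B)-R(A,B)\big),
\end{equation}
where
$$R(A,B)=c_1\big(|A\cap S|-|B\setminus S|\big)+c_2\big(|B\cap S|-|A\setminus S|\big).$$
Since $L\ge0$ and $0<\tau<\lambda$, it also suffices to prove \eqref{level} with $\tau$ in place of $\lambda$. We write
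$$a=|A|/s,\qquad b=|B|/s,\qquad E=\big(g(A\cup B)-R(A,B)\big)/s.$$
For each $h$, either $A\cup B\subset S$ or $A\cup B\supset S$. In the second case, $R(A,B)/s=c_1(1-b)+c_2(1-a)$.

{\em Step 1: the case $\theta\ge\kappa$.} Let $g$ be the indicator function of $S$, and let $c_1=1-\theta$ and $c_2=\theta$. Then $E=\theta a+(1-\theta)b$. If $A\cup B\subset S$, then \eqref{box} gives
$$L(A,B)=2M(A,B)\le\tau s\big(a\max(\kappa,b)+b\max(\kappa,a)\big)\le\tau sE.$$
If $A\cup B\supset S$, then \eqref{large} gives $L(A,B)=M(S_+,B)+M(A,S_-)\le\tau sE$.

{\em Step 2: the case $\theta<\kappa$.} Let $G$ consist of the $k$ members $v$ of $Q$ with the largest $|x_v|$, or let $G=Q$ if $|Q|<k$. Then $S_-\subset G$. Let $g=1$ on $S_+$, $g=1/3$ on $G$, and $g=0$ elsewhere. Put
$$c_1=(1-\theta)\frac{7+4\theta}9,\qquad c_2=\frac\kappa3.$$
Then $3/5\le c_1\le\min(1-\theta,\ 7/9-\theta/3)$ and $c_1+c_2\le1$. For $b\le\kappa$, inequality \eqref{sum} reads
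$$M(A,B)\le\tau s\,\mu(a,b),\qquad{\rm where}\quad\mu(a,b)=\max\Big(\frac{\kappa(a+b)}2,\ \frac{\kappa^2a}{2\kappa-b}\Big).$$
There are three kinds of levels $h$.

(a) Suppose that $A\cup B\subset S$. Then $L(A,B)=\frac43M(A,B)$ and $E=(1-c_1)a+(1-\kappa)b/3$. So it suffices to prove
\begin{equation}\label{top}
\frac43\mu(a,b)\le(1-c_1)a+\frac{1-\kappa}3\,b\qquad{\rm for}\ 0\le a\le1-\theta,\ \ 0\le b\le\theta.
\end{equation}
The right side is at least $\frac29(a+b)+\frac13ab$. For the first term in $\mu$, we have $\frac23\kappa(a+b)\le\frac29(a+b)$. The second term increases with $\kappa$ when $\kappa\ge b$, so
$$\frac43\cdot\frac{\kappa^2a}{2\kappa-b}\le\frac{4a}{9(2-3b)}=\frac29a+\frac13ab+\frac{ab^2}{2-3b}.$$
The last summand is at most $2b/9$, because $ab\le(1-b)b\le2/9$ and $2-3b\ge1$. This proves \eqref{top}.

(b) Suppose that $A\cup B\supset S$ and $b\le\kappa$. Then $B\subset G$, and
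$$L(A,B)=M(S_+,B)+\tfrac13M(A,B),\qquad E=1-\theta+\tfrac13b-c_1(1-b)-\tfrac13\kappa(1-a).$$
The slopes of $\mu(\cdot,b)$ are at most $\kappa$, so $\mu(a,b)\le\mu(1-\theta,b)+\kappa(a-1+\theta)$. Hence $L(A,B)\le\tau sE$ follows from
$$\frac43\mu(1-\theta,b)\le1-\theta+\frac b3-c_1(1-b)-\frac{\kappa\theta}3\qquad{\rm for}\ \theta\le b\le\kappa.$$
The left side is convex in $b$ and the right side is affine, so we check the endpoints. At $b=\theta$ this is \eqref{top} with $a=1-\theta$. At $b=\kappa$ we have $\mu(1-\theta,\kappa)=\kappa(1-\theta)$, and the right side minus the left side equals $(1-\kappa)(1-\theta-c_1)\ge0$.

(c) Suppose that $A\cup B\supset S$ and $b>\kappa$. Then $G\subset B$ and $|G|=k$. By Lemma \ref{L3} and \eqref{large},
$$L(A,B)=M(S_+,B)+\tfrac13M(A,G)\le\lambda s\big(1-\theta+c_1(b-1)+\tfrac13\kappa a\big)=\lambda sE.$$
This completes the proof of \eqref{level}.

{\em Step 3: integration.} By \eqref{level}, the integrand in Lemma \ref{L1} is at least $(1-\lambda)g(A_h\cup B_h)+\lambda R(A_h,B_h)$. We have $\int_0^\infty g(A_h\cup B_h)\,dh\ge\|\x_s\|_1/3$ and
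$$\int_0^\infty R(A_h,B_h)\,dh=\frac{c_1+c_2}2\big(\|\x_s\|_1-\sigma_s(\x)\big)+\frac{c_1-c_2}2\sum_vx_v.$$
Every column of $\PH$ has sum $d$, so $|\sum_vx_v|\le\|\PH\x\|_1/d$. Also $\|\y\|_\infty\le1$ and $|c_1-c_2|\le1$. With $\omega=\lambda(c_1+c_2)/2\in[3\lambda/10,\lambda/2]$, Lemma \ref{L1} therefore gives
$$\Big(\omega+\frac{1-\lambda}3\Big)\|\x_s\|_1\le\frac3{2d}\|\PH\x\|_1+\omega\,\sigma_s(\x).$$
The coefficient on the left is at least $3/10$, and
$$\frac\omega{\omega+(1-\lambda)/3}\le\frac{3\lambda}{2+\lambda}=1-\frac{2(1-\tau)}{8+\tau}\le\frac{7+2\tau}9.$$
This proves \eqref{main.eq}.

\subsection{Proof of Theorem \ref{sharp}}

We begin with two conventions that apply to all our examples.

First, we describe a graph by listing its rows as sets $C$ of columns, each with a rational weight, in such a way that every column has total weight one. If $d$ is a common denominator of the weights, a row of weight $p$ is repeated $pd$ times. The resulting graph has left degree $d$, and $\col(W)$ is the weighted sum of the numbers $(|W\cap C|-1)_+$.

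Second, the ratio $m/n$ can always be made small by adjoining one of DeVore's graphs \cite{devore}. Choose the common denominator so that $d\ge2k/\alpha$, and let $p\ge d$ be a prime. Take as columns the $p^3$ polynomials $\phi$ of degree at most two over ${\mathbb F}_p$, and join $\phi$ to the rows $(i,\phi(i))$, $1\le i\le d$. Two columns share at most two of the $dp$ rows. Hence $\col(W)\le|W|^2/d$, and this graph is a $(2k,\alpha)$-expander. A disjoint union of $(2k,\alpha)$-expanders is again one, and null vectors extend by zero. Letting $p\to\infty$ gives $m/n\to0$.

To prove the theorem, take disjoint sets $U$ and $V$ of $s$ columns each. For every $u\in U$ and $v\in V$, take the row $\{u,v\}$ with weight $1/s$. For $|W|\le2k$,
$$\col(W)=\frac{|W\cap U|\,|W\cap V|}s\le\frac{|W|^2}{4s}\le\frac k{2s}|W|.$$
The indicator vectors of $U$ and $V$ have the same image, which proves the theorem.

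For the variant with prescribed degree $d\ge3$, let the rows be the edges of a $d$-regular bipartite multigraph on $U\cup V$ whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}$. Such multigraphs exist for every $s$ by \cite[Theorem 1.1]{mss}. The expander mixing lemma gives $\col(W)\le|W|^2/(4s)+d^{-1/2}|W|$, and the two indicator vectors again have the same image.

\subsection{Proof of Corollary \ref{cor}}

Assume (i). Since $\alpha<1/6$, the order $s'=\max(s,3k)$ satisfies $s'<k/(2\alpha)$. Theorem \ref{main} then gives $\beta_s(\PH)\le\beta_{s'}(\PH)<1$, which is (ii).

The implication (ii)$\Rightarrow$(iii) is the standard comparison from \cite{gn}. Let ${\bf h}\ne{\bf 0}$ be a null vector, let $S$ index $s$ of its largest entries in modulus, and put $\eta=\min_{v\in S}|h_v|$. By (ii), $\|{\bf h}_S\|_1<\|{\bf h}_{S^c}\|_1$. Thus $\eta>0$, and
$$\|{\bf h}_S\|_q^q\le\eta^{q-1}\|{\bf h}_S\|_1<\eta^{q-1}\|{\bf h}_{S^c}\|_1\le\|{\bf h}_{S^c}\|_q^q.$$
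Consequently $\|\x+{\bf h}\|_q^q>\|\x\|_q^q$ for every $s$-sparse $\x$.

Clearly (iii) implies (iv). If (i) fails, then $s\ge k$ and $k/(2s)\le\alpha$, so (iv) fails by Theorem \ref{sharp}.

\subsection{Proof of Theorem \ref{signed}}

Let $p\in(0,1)$ be rational and let $j$ be a large integer. Take a set $S$ of $s$ columns and a set $T$ of $N=sj$ further columns. The rows are:
\begin{itemize}
\item all pairs in $S$, each of weight $(1-p)/(s-1)$;
\item all pairs in $T$, each of weight $(1-p)/(N-1)$;
\item all sets $\{v\}\cup J$ with $v\in S$, $J\subset T$ and $|J|=j$, each of weight $p/\binom Nj$.
\end{itemize}
Every column has total weight one. Give the two entries of each pair opposite signs. In a row $\{v\}\cup J$, give $v$ the sign $+$ and the members of $J$ the sign $-$. The vector equal to $1$ on $S$ and to $1/j$ on $T$ is then a null vector, and $\|\x_s\|_1=\sigma_s(\x)=s$.

Put $\kappa=k/s\le1/2$. Let $W$ contain $as$ members of $S$ and $bs$ members of $T$, where $a+b\le2\kappa$. A uniformly random $J$ contains on average $b$ members of $W$, and it misses $W$ with probability at most $(1-1/s)^{bs}\le e^{-b}$. Therefore
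$$\col(W)\le sF_p(a,b)+\frac{2k^2}{N-1},$$
where
$$F_p(a,b)=(1-p)\frac{a^2}2+p\,\psi(a,b),\qquad\psi(a,b)=b-(1-a)(1-e^{-b}).$$
Since $\psi=(b-1+e^{-b})+a(1-e^{-b})$, we have $0\le\psi\le b^2/2+ab$, and the second inequality is strict for $b>0$. In particular $F_p(a,b)/(a+b)$, defined as zero at the origin, is jointly continuous in $p$ and in $(a,b)$ on the triangle $a,b\ge0$, $a+b\le2\kappa$.

For $p=1/2$ this ratio is at most $(a+b)/4\le\kappa/2$, and it equals $\kappa/2$ only at $(2\kappa,0)$. In an open neighborhood of that point $\psi<a^2/2$, so there the ratio decreases strictly as $p$ increases. Outside that neighborhood the ratio is bounded away from $\kappa/2$, by compactness. Hence, for a rational $p$ slightly larger than $1/2$, its maximum $\alpha_0$ over the triangle is less than $\kappa/2$. These choices depend only on $\kappa$. Fix $\alpha\in(\alpha_0,\kappa/2)$. For large $j$, the graph is a $(2k,\alpha)$-expander.

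\subsection{Proof of Theorem \ref{third}}

Take two columns $v_+,v_-$ and two sets $T_+,T_-$ of $N$ further columns each. Give weight $2/3$ to the row $\{v_+,v_-\}$, and weight $1/3$ to each of the rows $\{v_+\}\cup T_-$ and $\{v_-\}\cup T_+$. Give weight $2/(3N)$ to each pair with one member in $T_+$ and one in $T_-$. For $|W|\le2k$ we have $\col(W)\le|W|/3+2k^2/(3N)$, so the graph is a $(2k,\alpha)$-expander for large $N$. The vector equal to $\pm N$ at $v_\pm$ and to $\pm1$ on $T_\pm$ is a null vector with $\|\x_2\|_1=\sigma_2(\x)$.

\subsection{Proof of Theorem \ref{upper}}

We use Lemmas \ref{L1} and \ref{L2} with $k=s$. Let $S$ be the support of $\x_s$, and put $S_+=S\cap P$, $S_-=S\cap Q$ and $s_\pm=|S_\pm|$. Define
$$\rho_\pm=\frac{2s\alpha}{2s-s_\pm}\in[\alpha,2\alpha],\qquad\frac1\omega=\frac1{1-\rho_+}+\frac1{1-\rho_-},\qquad g_\pm=\frac\omega{1-\rho_\pm}.$$
Then $g_++g_-=1$. Let $g=g_\pm$ on $S_\pm$ and $g=0$ off $S$. We claim that every pair $(A,B)=(A_h,B_h)$ satisfies
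\begin{equation}\label{level2}
L(A,B)\le\alpha|(A\cup B)\cap S|+g_+\rho_+|B\setminus S|+g_-\rho_-|A\setminus S|.
\end{equation}
If $A\cup B\subset S$, then $L(A,B)=M(A,B)$, and \eqref{star} applies. If $A\cup B\supset S$, then $L(A,B)=g_+M(S_+,B)+g_-M(A,S_-)$. Since $\rho_+s_-\le\alpha s$, inequality \eqref{sum} gives
$$M(S_+,B)\le\max\big(\alpha(s_++|B|),\ \rho_+|B|\big)\le\alpha s+\rho_+|B\setminus S|.$$
Likewise $M(A,S_-)\le\alpha s+\rho_-|A\setminus S|$. This proves \eqref{level2}.

By Lemma \ref{L1} and \eqref{level2},
$$\frac1d\langle\y,\PH\x\rangle\ge(g_+-\alpha)\|\x_{S_+}\|_1+(g_--\alpha)\|\x_{S_-}\|_1-g_+\rho_+\|\x_{Q\setminus S}\|_1-g_-\rho_-\|\x_{P\setminus S}\|_1.$$
Put $\eta=1/2-g_+=g_--1/2$, and add $\eta\sum_vx_v=\frac1d\langle\eta{\bf 1},\PH\x\rangle$ to both sides, where ${\bf 1}$ is the all-ones vector. The right side becomes $(1/2-\alpha)\|\x_s\|_1-(1/2-\omega)\sigma_s(\x)$. The entries of $\y+\eta{\bf 1}$ belong to $\{1/2,-1/2,\eta\}$, and $|\eta|\le1/2$. Hence
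$$(1-2\alpha)\|\x_s\|_1\le\frac1d\|\PH\x\|_1+(1-2\omega)\sigma_s(\x).$$
Finally, $1/(1-\rho_\pm)=1+2s\alpha/(2s(1-\alpha)-s_\pm)$ is a convex function of $s_\pm\in[0,s]$. Since $s_++s_-=s$, it follows that $1/\omega\le1/(1-\alpha)+1/(1-2\alpha)$. Equivalently, $1-2\omega\le\alpha(3-4\alpha)/(2-3\alpha)$, which gives the stated constants. The inequality $\beta<1$ reduces to $5\alpha^2-5\alpha+1>0$.

\subsection{Proof of Theorem \ref{lower}}

Put $r=2s/(s+1)<2$. Choose rational numbers $0<p_1<r\alpha(1-4\alpha)$ and $0<p_2<\alpha$, and a large integer $N$ for which the cardinalities below are integers. The columns are a set $U$ of size $s-1$, one more column $v$, and sets $T_+$ and $T_-$ of sizes $(1-p_1)N$ and $(1-p_2)N$. Put $j_1=p_1|T_-|/(s-1)$ and $j_2=p_2|T_+|$. The rows are:
\begin{itemize}
\item for each $u\in U$, the sets $\{u\}\cup J$ with $J\subset T_-$ and $|J|=j_1$, with equal weights summing to one;
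\item the sets $\{v\}\cup J$ with $J\subset T_+$ and $|J|=j_2$, with equal weights summing to one;
\item all pairs with one member in $T_+$ and one in $T_-$, each of weight $1/N$.
\end{itemize}
Every column has total weight one.

Let $|W|\le2s$, and let $W$ contain $i$, $l$ and $l'$ members of $U$, $T_-$ and $T_+$, respectively. The rows through $u\in U$ contribute $p_1l/(s-1)$ to $\col(W)$ if $u\in W$, and at most $\binom l2p_1^2/(s-1)^2$ otherwise. Therefore
$$\col(W)\le\frac{p_1il}{s-1}+\frac{p_1^2l^2}{2(s-1)}+p_2l'+\frac{s^2}N.$$
Since $i\le s-1$ and $i+l\le2s$, we have $il\le(i+l)\,i\,(1-i/(2s))\le(i+l)(s-1)/r$. Also $r^2s/(s-1)\le4$ for $s\ge2$. So the first two terms sum to at most
$$\Big(\frac{p_1}r+\frac{p_1^2s}{s-1}\Big)(i+l)\le\Big(\frac{p_1}r+4\alpha^2\Big)(i+l).$$
The last coefficient is less than $\alpha$, and so is $p_2$. Hence the graph is a $(2s,\alpha)$-expander for large $N$.

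The vector equal to $j_1$ on $U$, to $-j_2$ at $v$, and to $\pm1$ on $T_\pm$ is a null vector. Comparing its $\ell^1$-norms on and off the $s$-element set $U\cup\{v\}$ gives
$$\beta_s(\PH)\ge\frac{p_1+p_2-2p_1p_2}{2-p_1-p_2}\ge\frac{p_1+p_2}2.$$
The right side can be made arbitrarily close to $(1+r)\alpha/2-2r\alpha^2$. This number is strictly larger than $\frac{3s+1}{2s+2}\alpha-4\alpha^2$, which completes the proof.

\end{document}
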